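\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\EE}{\operatorname{\mathsf{E}}}
\newcommand{\PP}{\operatorname{\mathsf{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

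\title{A short proof of the joint ML asymptotics in a discrete time
       random field HJM type interest rate model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the strong consistency and asymptotic
normality results of G\'all, Pap and van Zuijlen for the joint maximum
likelihood estimator in a stable forward rate model driven by a spatial
autoregressive field. Both results are read off from one expansion of the
log-likelihood, valid on the whole parameter set, whose random coefficients
are linear and quadratic forms in a standard normal vector. No martingale
limit theorem and no derivatives of the likelihood are needed. The proof also
yields almost sure rates, and it gives the exact form of two conditions that
are implicit in the original statements.
\end{abstract}

\section{Introduction}

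The purpose of this paper is to simplify the asymptotic theory of the maximum
likelihood estimator (MLE) in the Heath--Jarrow--Morton (HJM) type model
introduced by G\'all, Pap and van Zuijlen in \cite{GPZ06}. That theory is due
to the same authors \cite{GPZ14}. Its difficulties are that the observations
are dependent, that the estimator is only defined implicitly, and that its
components converge at two different speeds.

We first recall the model. Write $\ZZ_+=\{0,1,\dots\}$ and $\NN=\{1,2,\dots\}$.
For $k,\ell\in\ZZ_+$, the forward rate quoted at time $k$ for the period
$[k+\ell,k+\ell+1)$ is denoted by $f_{k,\ell}$. The initial curve
$(f_{0,\ell})_{\ell\in\ZZ_+}$ is known and non-random. The unknown parameter
$\theta=(\beta,\varrho,\bb)\in\RR^{J+3}$ consists of the volatility $\beta$,
the autoregression coefficient $\varrho$ of the driving field, and the market
prices of risk $\bb=(b_0,\dots,b_J)$. Put
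\[
  d_{k,\ell}:=f_{k,\ell}-f_{k-1,\ell+1},\qquad d_{k,-1}:=0,\qquad
  \mu_\ell(\theta):=\frac{\beta^2}{2}\sum_{i=0}^{2\ell}\varrho^i
                    -\beta\sum_{j=\ell}^{J}b_j\varrho^{j-\ell},
\]
where empty sums are $0$ and $0^0=1$. In this notation the no-arbitrage
equations of \cite{GPZ06}, see \cite[(1)]{GPZ14}, are
\begin{equation}\label{model}
  d_{k,\ell}=\varrho\,d_{k,\ell-1}+\mu_\ell(\theta)+\beta\eta_{k,\ell},
  \qquad k\in\NN,\ \ell\in\ZZ_+,
\end{equation}
with independent standard normal variables $\eta_{k,\ell}$. We take
\eqref{model} as the definition of the model.

Our goal is to prove strong consistency and asymptotic normality of the MLE of
$\theta$ in the stable case $|\varrho|<1$, when the rates are observed on a
rectangle with both sides of order $n$. The key point is that the residuals of
\eqref{model} are those of a linear regression with $J+3$ regressors, up to a
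remainder which is summable in $\ell$ and is controlled by the error in
$(\beta,\varrho)$ alone. This makes the remainder negligible for both speeds of
convergence, and over the whole parameter set.

Earlier work on these models treats one parameter at a time. The volatility is
estimated in \cite{GPZ04} and, for other volatility structures, by Peeters
\cite{Peeters}. For the autoregression parameter, F\"ul\"op and Pap obtained
local asymptotic normality \cite{FP07} and strong consistency of the MLE
\cite{FP09}. Joint estimation is surveyed and studied numerically in
\cite{GPP}. The only proof of the joint limit theorems known to us is the one
in \cite{GPZ14}.

Section \ref{results} contains the likelihood and the two theorems. Section
\ref{discussion} compares our argument with that of \cite{GPZ14} and names the
sources of the ideas used. The proofs are in Appendix A, and the one general
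lemma they need is proved in Appendix B.

\section{MLE and results}\label{results}

The following assumptions, which are those of \cite{GPZ14}, are in force
throughout. The sample is $(f_{k,\ell})_{1\leq k\leq K_n,\,0\leq\ell\leq L_n}$,
where $K_n,L_n\in\NN$ satisfy $K_n/n\to K$ and $L_n/n\to L$ with
$K,L\in(0,\infty)$. The parameter set $H$ is a compact subset of
$(\RR\setminus\{0\})\times(-1,1)\times\RR^{J+1}$ containing the true value
$\theta_0=(\beta_0,\varrho_0,\bb_0)$.

In terms of the sample size $N:=K_n(L_n+1)$ and the residuals
\[
  \xi_{k,\ell}(\theta):=d_{k,\ell}-\varrho\,d_{k,\ell-1}-\mu_\ell(\theta),
\]
the log-likelihood is (see Remark \ref{likelihood})
\begin{equation}\label{loglik}
\begin{aligned}
  \cL_n(\theta)={}&-\frac N2\log(2\pi\beta^2)-\frac12\log(K_n!)\\
  &-\frac1{2\beta^2}\sum_{k=1}^{K_n}
   \Bigg[\sum_{\ell=0}^{L_n-1}\xi_{k,\ell}(\theta)^2
   +\frac1k\bigg(\sum_{j=1}^k\xi_{j,k+L_n-j}(\theta)\bigg)^2\Bigg].
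\end{aligned}
\end{equation}
Let $\htheta_n$ be any measurable maximiser of $\cL_n$ over $H$. We measure
errors by the column vector
\[
  h_n(\theta):=\big(n(\beta-\beta_0),\ n(\varrho-\varrho_0),\
                    \sqrt n\,(\bb-\bb_0)\big)\in\RR^{J+3}.
\]
The likelihood takes the same value at $\theta$ and at its mirror image
$\overline\theta:=(-\beta,\varrho,-\bb)$, so the sign of the volatility is a
convention that data cannot determine. We write $\theta^+$ for the one of
$\theta,\overline\theta$ whose first coordinate has the sign of $\beta_0$. If
$\beta$ has constant sign on $H$, then simply $\htheta_n^+=\htheta_n$.

\begin{theorem}\label{consistency}
Almost surely $\|h_n(\htheta_n^+)\|=O(\log n)$, and in particular
$\htheta_n^+\to\theta_0$. If $\overline\theta_0\notin H$, then almost surely
$\htheta_n=\htheta_n^+$ for all large $n$, so that
\[
  \htheta_n\to\theta_0\qquad\text{a.s.\ as }n\to\infty.
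\]
\end{theorem}

\begin{theorem}\label{normality}
Suppose that $\theta_0$ is an interior point of $H$ or, more generally, that
\begin{equation}\label{dense}
  \dist\big(y,h_n(H)\big)\to0\qquad\text{for every }y\in\RR^{J+3}.
\end{equation}
Then
\[
  h_n(\htheta_n^+)\distr\cN(0,\Lambda),\qquad
  \Lambda=\begin{bmatrix}\Lambda_1&0\\0&\Lambda_2\end{bmatrix},
\]
where
\[
  \Lambda_1=
  \begin{bmatrix}
   \dfrac{2KL}{\beta_0^2}+\dfrac{K(K+2L)}{2(1-\varrho_0)^2}
   &\dfrac{K(K+2L)\beta_0}{2(1-\varrho_0)^3}\\[4mm]
   \dfrac{K(K+2L)\beta_0}{2(1-\varrho_0)^3}
   &\dfrac{KL}{1-\varrho_0^2}+\dfrac{K(K+2L)\beta_0^2}{2(1-\varrho_0)^4}
  \end{bmatrix}^{-1}
\]
and $\Lambda_2$ is the tridiagonal $(J+1)\times(J+1)$ matrix
\[
  \Lambda_2=\frac1K
  \begin{bmatrix}
   1+\varrho_0^2&-\varrho_0&&\\
   -\varrho_0&\ddots&\ddots&\\
   &\ddots&1+\varrho_0^2&-\varrho_0\\
   &&-\varrho_0&1
  \end{bmatrix}.
\]
If moreover $\overline\theta_0\notin H$, then also
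$h_n(\htheta_n)\distr\cN(0,\Lambda)$.
\end{theorem}

\begin{remark}[Relation to the original statements]\label{exact}\upshape
Theorems 2.1 and 2.2 of \cite{GPZ14} assert $\htheta_n\to\theta_0$ a.s.\ and
$h_n(\htheta_n)\distr\cN(0,\Lambda)$ without mentioning the sign or the position
of $\theta_0$ in $H$. Some provision for both is needed. If $H$ is invariant
under $\theta\mapsto\overline\theta$, then the mirror image of $\htheta_n^+$ is
an MLE converging to $\overline\theta_0\neq\theta_0$. If $\beta\geq\beta_0$ on
$H$, then the first coordinate of $h_n(\htheta_n)$ is never negative.

Our formulation covers every case in which the original assertions are true.
Indeed, by Theorem \ref{consistency}, $\htheta_n$ is strongly consistent
\emph{if and only if} a.s.\ $\htheta_n=\htheta_n^+$ for large $n$. By Theorem
\ref{normality}, $h_n(\htheta_n)\distr\cN(0,\Lambda)$ \emph{if and only if}
$\PP(\htheta_n=\htheta_n^+)\to1$ and \eqref{dense} holds. Here the sign
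conditions are necessary because $\beta_0\neq0$, and \eqref{dense} is necessary
because $\cN(0,\Lambda)$ gives positive mass to every open ball.
\end{remark}

\section{Discussion of the results}\label{discussion}

The proof in \cite{GPZ14} has five parts. A uniform strong law for the
log-likelihood at scale $n^2$ gives consistency for $(\beta,\varrho)$. The limit
does not involve $\bb$, so the risk parameters are then treated one at a time
through the likelihood equations. Asymptotic normality requires a martingale
central limit theorem for the score, limits for the second derivatives of
$\cL_n$, and uniform bounds for its third derivatives. These steps rest on three
strong laws for arrays and their corollaries.

Here the five parts are replaced by the expansion \eqref{expansion}, which comes
from multiplying out a squared norm. Comparing the MLE with $\theta_0$ gives
Theorem \ref{consistency} for all parameters at once. Since the likelihood
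equations are not used, this works at boundary points of $H$ as well. Completing
the square gives Theorem \ref{normality}. The last term of \eqref{loglik}, which
comes from the edge of the sample, needs no limit theorems of its own, because it
is part of an orthogonal projection. The proof also explains the shape of
$\Lambda$: the constant $K(K+2L)/2$ is the limiting area of the trapezoid of
innovations on which the sample depends, and $K\Lambda_2$ is a bidiagonal matrix
times its transpose.

Several ingredients are borrowed. The form \eqref{loglik} of the likelihood is
\cite[(A.6)]{GPZ14}. The idea of separating the parameters from the random parts
of the residuals appears in \cite[Remark A.2]{GPZ14}, where it serves to prove
uniform convergence. Our functions $g_\ell$ and, up to a constant factor, $m$
below also occur in that paper, whose approach was in turn inspired by Ying
\cite{Ying91,Ying93}. Obtaining first a rate and then a limit law from a
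quadratic approximation of a criterion function is a classical method, see
Chernoff \cite{Chernoff}, Pollard \cite[Chapter VII]{Pollard} and Andrews
\cite{Andrews}; for problems with several rates see also Radchenko
\cite{Radchenko}. Lemma \ref{gauss} is a standard computation, and the use of
traces and operator norms for Gaussian spatial likelihoods is familiar from
Mardia and Marshall \cite{MM}. What we add is the projection form \eqref{proj}
with the remainder bound of Lemma \ref{regression}, which together make the
expansion global, and the observation that the limiting covariance follows from
the nilpotency of one matrix.

\vskip5mm
\noindent{\em Related models and future work\nopagebreak}
\vskip2mm

Inequality \eqref{nearest} below does not use \eqref{dense}, so it can serve as
a starting point for inference at the boundary of $H$ in the manner of
\cite{Chernoff,Andrews}. Stability, on the other hand, is essential to our
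argument: it makes the remainder summable and the autoregressive filter bounded.
We do not treat joint estimation in the unstable cases $\varrho_0=\pm1$
considered in \cite{FP07}.

\appendix
\section*{Appendix A: Proofs of the main results}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\setcounter{remark}{0}
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\begin{remark}[The likelihood function]\label{likelihood}\upshape
Partition the trapezoid
\[
  D:=\{(k,\ell):1\leq k\leq K_n,\ 0\leq\ell\leq K_n+L_n-k\}
\]
into $N$ \emph{blocks}, one for each observation. The block of $f_{k,\ell}$ is
$\{(k,\ell)\}$ if $\ell<L_n$, and the block of $f_{k,L_n}$ is
$\{(j,k+L_n-j):1\leq j\leq k\}$. The sum of the residuals over the latter
telescopes to
\[
  f_{k,L_n}-f_{0,k+L_n}-\varrho\,(f_{k,L_n-1}-f_{0,k+L_n-1})
  -\sum_{j=1}^k\mu_{k+L_n-j}(\theta).
\]
So the sum of the residuals over any block equals the corresponding observation
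plus an affine function of lexicographically earlier observations. The map from
the sample to the block sums therefore has Jacobian $1$. Under $\theta$ the block
sums are independent centred normal variables, with variance $\beta^2$ times the
size of the block. This proves \eqref{loglik}.

Let $\Pi$ be the orthogonal projection of $\RR^D$ that replaces each entry by
the average over its block. Then $\tr\Pi=N$, and \eqref{loglik} becomes
\begin{equation}\label{proj}
  2\cL_n(\theta)=\text{const}-N\log\beta^2-\beta^{-2}\|\Pi\xi(\theta)\|^2 .
\end{equation}
\end{remark}

\noindent{\bf Notation.}
We take $n$ so large that $L_n>J$, and often omit the index $n$. Norms are
Euclidean norms and the associated operator norms. We regard $\xi(\theta)$ and
$\eta$ as vectors in $\RR^D$; note that $\xi(\theta_0)=\beta_0\eta$. Let
$\one\in\RR^D$ have all entries $1$, and let $e_\ell\in\RR^D$ be the indicator of
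the points with second coordinate $\ell$. Then $\|e_\ell\|^2\leq K_n$, and $\Pi$
fixes $\one,e_0,\dots,e_J$. Define the operator $U$ on $\RR^D$ by
\[
  (Uv)_{k,\ell}:=\sum_{i=1}^{\ell}\varrho_0^{i-1}v_{k,\ell-i}.
\]
It is a combination of shifts of norm at most $1$, so
$\|U\|\leq1/(1-|\varrho_0|)$. Our regressors are the $J+3$ columns of the matrix
\[
  V:=\Big[\ \frac{\Pi U\eta}{n},\ \ \frac{\one}{n},\ \
            \frac{e_0}{\sqrt n},\ \dots,\ \frac{e_J}{\sqrt n}\ \Big]=\Pi V,
\]
which does not depend on $\theta$. Their coefficients form the column vector
\[
  x=x_n(\theta):=\big(n(\varrho-\varrho_0),\ \ n\,m(\beta,\varrho),\ \
                      -\sqrt n\,R(\bb-\bb_0)\big),
\]
where $R$ is the upper triangular matrix with entries
$R_{\ell,j}=\varrho_0^{j-\ell}$, $0\leq\ell\leq j\leq J$, and
\[
  m(\beta,\varrho):=\frac1{\beta_0}\bigg[\frac{\beta^2}{2(1-\varrho)}
    -\frac{\beta_0^2}{2(1-\varrho_0)}
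    +\frac{(\varrho-\varrho_0)\beta_0^2}{2(1-\varrho_0)^2}\bigg].
\]
Finally, put
\[
  Y:=\frac{\|\Pi\eta\|^2-N}{n},\qquad Z:=V^\top\eta,\qquad G_n:=\EE V^\top V .
\]

We need two lemmas, which are proved at the end of this appendix.

\begin{lemma}\label{regression}
There are non-random numbers $r_\ell(\theta)$ and a constant $C$, not depending
on $n$, such that for all $\theta\in H$, with $r:=\sum_\ell r_\ell(\theta)e_\ell$,
\[
  \beta_0^{-1}\Pi\xi(\theta)=\Pi\eta-Vx-\Pi r,\qquad
  \sum_{\ell=0}^\infty|r_\ell(\theta)|
  \leq C\big(|\beta-\beta_0|+|\varrho-\varrho_0|\big).
\]
\end{lemma}

\begin{lemma}\label{statistics}
We have
\[
  G_n\to G:=\diag\Big(\frac{KL}{1-\varrho_0^2},\ \frac{K(K+2L)}2,\ K,\dots,K\Big),
  \qquad (Y,Z)\distr\cN\big(0,\diag(2KL,G)\big).
\]
Moreover, almost surely,
\begin{equation}\label{logbound}
  |Y|+\|Z\|+n\|V^\top V-G_n\|+n^{-1/2}\max_\ell|\eta^\top\Pi e_\ell|=O(\log n).
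\end{equation}
\end{lemma}

\noindent{\bf Proof of Theorem \ref{consistency}.}
The second assertion follows from the first: if $\htheta_n^+\to\theta_0$ and
$\htheta_n\neq\htheta_n^+$ infinitely often, then a subsequence of $\htheta_n$
tends to $\overline\theta_0$, which must then lie in $H$.

Next, $\htheta_n^+$ maximises $\cL_n$ over the compact set
$H^+:=\{\theta^+:\theta\in H\}$. This set contains all points of $H$ close to
$\theta_0$, so it satisfies \eqref{dense} if $H$ does. Replacing $H$ by $H^+$, we
may assume in this proof and the next that $\beta\beta_0>0$ on $H$ and
$\htheta_n^+=\htheta_n$.

Fix an outcome for which \eqref{logbound} holds. The $O$ and $o$ terms below may
depend on this outcome, but are uniform in $\theta\in H$. Write $h=h_n(\theta)$,
$\hh_n:=h_n(\htheta_n)$ and $\delta_n:=n^{-1/2}\log n$. The function $m$ is
Lipschitz on $H$ and vanishes at $(\beta_0,\varrho_0)$, so $\|x\|=O(\|h\|)$, and
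hence $\|Vx\|=O(\|h\|)$. Lemma \ref{regression} gives
$\sum_\ell|r_\ell(\theta)|=O(\|h\|/n)$, whence
\[
  \|\Pi r\|\leq\sqrt{K_n}\sum_\ell|r_\ell(\theta)|=O(n^{-1/2}\|h\|),\qquad
  |\eta^\top\Pi r|=O(\delta_n\|h\|).
\]
Taking squared norms in Lemma \ref{regression}, we therefore get
\[
  \beta_0^{-2}\|\Pi\xi(\theta)\|^2
  =N+nY-2x^\top Z+x^\top G_nx+O\big(\delta_n(\|h\|+\|h\|^2)\big).
\]
With $s:=\beta_0^2/\beta^2$, formula \eqref{proj} now yields
\begin{equation}\label{expansion}
\begin{aligned}
  2\big(\cL_n(\theta)-\cL_n(\theta_0)\big)
  ={}&\big[n(1-s)Y+2s\,x^\top Z\big]
     -\big[N(s-1-\log s)+s\,x^\top G_nx\big]\\
   &+O\big(\delta_n(\|h\|+\|h\|^2)\big).
\end{aligned}
\end{equation}

As $\beta$ and $\beta_0$ have the same sign,
$|1-s|=|\beta-\beta_0|\,|\beta+\beta_0|/\beta^2$ lies between two positive
constant multiples of $|\beta-\beta_0|$. In particular, the first bracket in
\eqref{expansion} is $O(\|h\|\log n)$. Since $s$ stays in a compact subset of
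$(0,\infty)$, the quantity $s-1-\log s$ is at least a positive constant times
$(1-s)^2$. Furthermore $N/n^2\to KL$, the matrix $G$ is positive definite, $R$ is
invertible, and
\[
  \|x\|^2\geq n^2(\varrho-\varrho_0)^2+n\|R(\bb-\bb_0)\|^2 .
\]
So for some $c>0$ the second bracket is at least $2c\|h\|^2$ when $n$ is large.
Since $\delta_n\to0$, there is a $C<\infty$ such that for all large $n$
\[
  2\big(\cL_n(\theta)-\cL_n(\theta_0)\big)\leq C\|h\|\log n-c\|h\|^2,
  \qquad\theta\in H.
\]
At $\theta=\htheta_n$ the left side is non-negative. Thus
$\|\hh_n\|\leq(C/c)\log n$.
\proofend

\noindent{\bf Proof of Theorem \ref{normality}.}
We keep the above conventions and restrict \eqref{expansion} to those
$\theta\in H$ with $\|h\|\leq\log^2n$. Let $u:=(1,0,\dots,0)^\top$. Taylor's
formula for the explicit functions $s$ and $m$ shows that, up to errors
$O(n^{-1}\log^6n)$,
\[
  s=1,\qquad n(1-s)=\frac{2u^\top h}{\beta_0},\qquad
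  n^2(s-1-\log s)=\frac{2(u^\top h)^2}{\beta_0^2},\qquad x=Bh,
\]
with the invertible matrix
\[
  B:=\begin{bmatrix}
      0&1&0\\
      (1-\varrho_0)^{-1}&\beta_0(1-\varrho_0)^{-2}&0\\
      0&0&-R
     \end{bmatrix}.
\]
Hence, uniformly in this range,
\begin{equation}\label{quadratic}
  2\big(\cL_n(\theta)-\cL_n(\theta_0)\big)=2h^\top S_n-h^\top\Sigma_nh+o(1),
\end{equation}
where
\[
  S_n:=\frac{Y}{\beta_0}\,u+B^\top Z,\qquad
  \Sigma_n:=\frac{2N}{n^2\beta_0^2}\,uu^\top+B^\top G_nB .
\]
By Lemma \ref{statistics}, $\Sigma_n$ tends to the positive definite matrix
$\Sigma:=2KL\beta_0^{-2}uu^\top+B^\top GB$, and $S_n\distr\cN(0,\Sigma)$.
Multiplying out gives $\Sigma=\diag(\Lambda_1^{-1},KR^\top R)$. The matrix
$R^{-1}$ has $1$ on the diagonal, $-\varrho_0$ just above it and $0$ elsewhere, so
$K^{-1}R^{-1}(R^{-1})^\top=\Lambda_2$. Thus $\Sigma^{-1}=\Lambda$ and
\[
  h_n^*:=\Sigma_n^{-1}S_n\distr\cN(0,\Lambda).
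\]

It remains to show that $\hh_n-h_n^*\to0$ in probability. Let $h_n'$ be a point of
$h_n(H)$ nearest to $h_n^*$. Since $0\in h_n(H)$, we have
$\|h_n'\|\leq2\|h_n^*\|=O(\log n)$. Also $\|\hh_n\|=O(\log n)$ by Theorem
\ref{consistency}. So \eqref{quadratic} applies to both $\hh_n$ and $h_n'$ for
large $n$. Completing the square and using the maximality of $\htheta_n$, we
obtain
\begin{equation}\label{nearest}
  (\hh_n-h_n^*)^\top\Sigma_n(\hh_n-h_n^*)
  \leq(h_n'-h_n^*)^\top\Sigma_n(h_n'-h_n^*)+o(1)\qquad\text{a.s.}
\end{equation}
It therefore suffices that $\|h_n'-h_n^*\|=\dist(h_n^*,h_n(H))\to0$ in
probability. The functions $\dist(\cdot,h_n(H))$ are $1$-Lipschitz, so the
convergence in \eqref{dense} is uniform on bounded sets. As $(h_n^*)$ is tight,
the claim follows. The last assertion of the theorem is then a consequence of
Theorem \ref{consistency}.
\proofend

\noindent{\bf Proof of Lemma \ref{regression}.}
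Write
\[
  \mu_\ell(\theta)=\frac{\beta^2}{2(1-\varrho)}-g_\ell(\theta),\qquad
  g_\ell(\theta):=\frac{\beta^2\varrho^{2\ell+1}}{2(1-\varrho)}
                  +\beta\sum_{j=\ell}^Jb_j\varrho^{j-\ell}.
\]
Choose $M$ and $q\in(0,1)$ such that $H$ lies in the convex set
$\{|\beta|\leq M,\ |\varrho|\leq q,\ \|\bb\|\leq M\}$. On this set $g_\ell$ and
its first partial derivatives are bounded by a constant times $(\ell+1)q^{2\ell}$,
which is summable in $\ell$.

Solving the recursion \eqref{model} at $\theta_0$ gives
$d_{k,\ell-1}=a_\ell+\beta_0(U\eta)_{k,\ell}$, where $a_0=0$ and
$a_{\ell+1}=\varrho_0a_\ell+\mu_\ell(\theta_0)$. With
$a:=\beta_0^2/(2(1-\varrho_0)^2)$ this reads
$a_{\ell+1}-a=\varrho_0(a_\ell-a)-g_\ell(\theta_0)$, so
\[
  \sum_\ell|a_\ell-a|\leq\frac{a+\sum_\ell|g_\ell(\theta_0)|}{1-|\varrho_0|}<\infty.
\]
Consequently the numbers
\[
  r_\ell(\theta):=\beta_0^{-1}\big[(\varrho-\varrho_0)(a_\ell-a)
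     -g_\ell(\beta,\varrho,\bb)+g_\ell(\beta_0,\varrho_0,\bb)\big]
\]
satisfy the required bound; note that the same $\bb$ occurs in the last two
terms. Now
\[
  \xi_{k,\ell}(\theta)=\beta_0\eta_{k,\ell}-(\varrho-\varrho_0)d_{k,\ell-1}
                       -\mu_\ell(\theta)+\mu_\ell(\theta_0),
\]
and $g_\ell(\beta_0,\varrho_0,\bb)-g_\ell(\theta_0)$ equals
$\beta_0(R(\bb-\bb_0))_\ell$ for $\ell\leq J$ and $0$ for $\ell>J$. Substituting
for $d_{k,\ell-1}$ and $\mu_\ell$, we find
\[
  \beta_0^{-1}\xi(\theta)=\eta-(\varrho-\varrho_0)U\eta-m(\beta,\varrho)\one
     +\sum_{\ell=0}^J\big(R(\bb-\bb_0)\big)_\ell\,e_\ell-r .
\]
Applying $\Pi$ finishes the proof.
\proofend

\noindent{\bf Proof of Lemma \ref{statistics}.}
\emph{The limit of $G_n$.} The points of a block have distinct first
coordinates, so the entries of $U\eta$ in a block are independent. They are
centred, with $\Var(U\eta)_{k,\ell}=(1-\varrho_0^{2\ell})/(1-\varrho_0^2)$. Each
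block contributes the average of these variances to $\EE\|\Pi U\eta\|^2$, and all
but at most $K_n$ blocks are singletons. Hence
$\EE\|\Pi U\eta\|^2=K_nL_n/(1-\varrho_0^2)+O(n)$. The other entries in the first
row of $G_n$ vanish because $\EE\eta=0$. The remaining entries are given by
\[
  \|\one\|^2=|D|=K_nL_n+\tfrac12K_n(K_n+1),\qquad
  \one^\top e_\ell=\|e_\ell\|^2=K_n,\qquad e_j^\top e_\ell=0
\]
for distinct $j,\ell\leq J$. Thus $G_n\to G$.

\emph{The limit law.} Fix $\tau\in\RR$ and $t=(t_1,\dots,t_{J+3})^\top$. Write
$Vt=t_1\Pi U\eta/n+w$, where $w$ is non-random. The operator $U$ maps vectors
supported in $\{k+\ell\geq i\}$ to vectors supported in $\{k+\ell\geq i+1\}$,
while $\Pi$ preserves such supports, since $k+\ell$ is constant on each block.
So $\Pi U$ is nilpotent, and $\tr(\Pi U)=\tr((\Pi U)^2)=0$. For
$A:=(\tau\Pi+t_1\Pi U)/n$ it follows that
\[
  \tr A=\frac{\tau N}{n},\qquad \tr(A^2)=\frac{\tau^2N}{n^2},\qquad
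  \tr(AA^\top)=\frac{\tau^2N+t_1^2\EE\|\Pi U\eta\|^2}{n^2}.
\]
Therefore $\tau Y+t^\top Z=\eta^\top A\eta-\tr A+w^\top\eta$, and by
\eqref{variance} its variance is
\[
  2\tau^2N/n^2+\EE\|Vt\|^2=2\tau^2N/n^2+t^\top G_nt\to2KL\tau^2+t^\top Gt .
\]
As $\|A\|=O(1/n)$, Lemma \ref{gauss} and the Cram\'er--Wold device give the limit
law of $(Y,Z)$.

\emph{The almost sure bounds.} The same application of Lemma \ref{gauss} shows
that $Y$ and the coordinates of $Z$ are $O(\log n)$ a.s. That lemma also applies
to each entry of $n(V^\top V-G_n)$. The first diagonal entry is
$\eta^\top A\eta-\tr A$ with $A=U^\top\Pi U/n$; here $\|A\|=O(1/n)$ and the
variance is at most $2|D|\,\|A\|^2=O(1)$. Every other entry is either zero or
equal to $(U^\top v)^\top\eta$ for a non-random column $v$ of $V$, and
$\|U^\top v\|=O(1)$. Finally, $\eta^\top\Pi e_\ell$ is centred normal with
variance at most $K_n$, and $e_\ell=0$ for $\ell\geq K_n+L_n$. So
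\[
  \PP\Big(\max_\ell|\eta^\top\Pi e_\ell|>\sqrt{K_n}\log n\Big)
  \leq2(K_n+L_n)\,\ee^{-(\log n)^2/2},
\]
which is summable. The Borel--Cantelli lemma completes the proof of
\eqref{logbound}.
\proofend

\section*{Appendix B}
\setcounter{section}{2}
\setcounter{equation}{0}
\setcounter{lemma}{0}

The following standard fact is independent of the model. Its proof uses the
continuity theorem of Curtiss \cite{Curtiss}: if
$\EE\ee^{tX_n}\to\EE\ee^{tX}<\infty$ for all $t\in[-1,1]$, then $X_n\distr X$.

\begin{lemma}\label{gauss}
For $n\in\NN$ let $\zeta_n$ be standard normal vectors of arbitrary finite
dimensions on a common probability space, and let
$X_n:=\zeta_n^\top A_n\zeta_n-\tr A_n+w_n^\top\zeta_n$ with non-random real
matrices $A_n$ and vectors $w_n$. Then
\begin{equation}\label{variance}
  \Var X_n=\tr(A_n^2)+\tr(A_nA_n^\top)+\|w_n\|^2 .
\end{equation}
If $\|A_n\|\to0$ and $\Var X_n$ is bounded, then $X_n=O(\log n)$ a.s. If in
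addition $\Var X_n\to\sigma^2$, then $X_n\distr\cN(0,\sigma^2)$.
\end{lemma}

\noindent{\bf Proof.}
Let $\lambda_i$ be the eigenvalues of $(A_n+A_n^\top)/2$, so that
$|\lambda_i|\leq\|A_n\|$. In an orthonormal eigenbasis,
$X_n=\sum_i\big(\lambda_i(\gamma_i^2-1)+\alpha_i\gamma_i\big)$ with independent
standard normal $\gamma_i$ and $\sum_i\alpha_i^2=\|w_n\|^2$. Hence
$\Var X_n=\sum_i(2\lambda_i^2+\alpha_i^2)$, which is \eqref{variance}. For a
standard normal $\gamma$ we have, uniformly in $|\lambda|\leq1/4$ and
$\alpha\in\RR$,
\[
  \log\EE\ee^{\lambda(\gamma^2-1)+\alpha\gamma}
  =-\lambda-\frac12\log(1-2\lambda)+\frac{\alpha^2}{2(1-2\lambda)}
  =\Big(\lambda^2+\frac{\alpha^2}2\Big)\big(1+O(|\lambda|)\big).
\]
Summing over $i$ gives $\log\EE\ee^{tX_n}=\frac12t^2\Var X_n+o(1)$ for each fixed
$t$. The limit law follows by the continuity theorem. Taking $t=\pm1$ and using
Markov's inequality, we get $\PP(|X_n|>2\log n)=O(n^{-2})$, and the
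Borel--Cantelli lemma gives the almost sure bound.
\proofend

\end{document}
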